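# Quantized Stabilization of Piecewise Affine Systems without a Robustness Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponentially stable discrete-time piecewise affine feedback loop can be destabilized by arbitrarily small quantization errors. We show that this defect can always be repaired if the closed-loop matrices are nonsingular. We add to the input an explicit periodic dither of arbitrarily small amplitude, scaled by the zoom parameter. Given a bound on the initial state, every sufficiently fine finite-level quantizer then yields exponential convergence, at a rate as close to the nominal one as desired. This holds for input quantization, and for state quantization when the controller knows the active mode. The mode is not needed if the plant is uniformly controllable along mode sequences. For conewise linear plants with nonsingular state matrices we also prove a converse: stabilization at a finite data rate is possible if and only if some conewise linear feedback with nonsingular closed-loop matrices is exponentially stabilizing. An example shows that exponential stabilizability alone is not enough.

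## I. Introduction

A quantized controller is usually obtained by designing a feedback for exact signals and then treating the quantization error as a disturbance. For linear plants the required robustness is automatic [2]. For nonlinear plants it is often assumed in the form of input-to-state stability (ISS) [3], [4]. For smooth systems it can be recovered from nominal stability, so that stabilizability by state feedback implies stabilizability by encoded state feedback [5]. Similarly, continuous stabilizability implies ISS stabilizability in discrete time [6].

These arguments fail for discontinuous PieceWise Affine (PWA) systems. Robustness of a discontinuous map is tied to the stability of its set-valued regularization [7], and an exponentially stable PWA system may have no robustness at all [8], [9]. Wakaiki and Yamamoto [1] obtain quantized stabilization of PWA systems by building a margin into their hypothesis. They enlarge each one-step reachable set by the possible quantization errors, and they require a piecewise quadratic Lyapunov function to decrease for every mode transition that the enlarged set permits.

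This paper asks whether such a margin is needed. Suppose that a PWA feedback is known only to stabilize the plant with exact signals. Can it be implemented with finitely many quantization levels?

The answer is affirmative if the closed-loop matrices are nonsingular, and negative in general. The affirmative part uses no Lyapunov function. We add a small signal to the input whose form depends only on the number of inputs and on two scalar parameters. For a single input, one period looks like

$$
\varepsilon^7,\varepsilon^8,\varepsilon^9,\qquad \varepsilon^4,\varepsilon^5,\varepsilon^6,\qquad \varepsilon,\varepsilon^2,\varepsilon^3 .
$$

With a signal of this kind and period $T$, the mode sequence of every trajectory over one period consists of $O(\sqrt T)$ pieces of nominal mode sequences. Each piece costs at most one overshoot factor, whereas the nominal contraction is exponential in $T$.

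For conewise linear plants we also construct a static ISS feedback arbitrarily close to the given one. If the plant matrices are nonsingular as well, we obtain an exact characterization of stabilizability at a finite data rate.

Dither is a classical remedy for discontinuities, but its established role is to smooth them by high-frequency averaging [10], [11]. No averaging occurs here. The decreasing powers of $\varepsilon$ come from the perturbation method for degeneracy in linear programming [12] and computational geometry [13]. Their arrangement in blocks is the extremal one in the Erdős–Szekeres theorem [14]. We compare a perturbed trajectory with several nominal ones because shadowing by a single orbit already fails for transitive discontinuous piecewise monotone interval maps [15].

Section II describes the system and the dither, and Section III proves the estimate on mode sequences. Sections IV and V treat input and state quantization. Section VI deals with static feedback and the converse. Section VII gives two examples, and Section VIII concludes.

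*Notation:* We write $|\cdot|$ for the $\infty$-norm and $\|\cdot\|$ for the induced matrix norm, which for a row is the sum of the absolute values of its entries. The $l$-th entry of $v$ is $v^{(l)}$. Signs take the three values $-,0,+$. Time intervals consist of integers. A polyhedron is a finite intersection of open or closed halfspaces.

## II. PWA Systems with Dithered Input

Let $\mathbb R^n$ be partitioned into nonempty disjoint polyhedra $\mathcal X_1,\dots,\mathcal X_s$. The plant and the given feedback are

$$
x_{k+1}=G(x_k,u_k),\qquad G(x,u):=A_ix+B_iu+f_i,\qquad \kappa(x):=K_ix+g_i\qquad(x\in\mathcal X_i),
$$

where $u_k\in\mathbb R^m$. A feedback with its own partition is covered by passing to a common refinement. No continuity is assumed. We denote the mode of $x_k$ by $i_k$.

As in [1], $f_i$ and $g_i$ vanish whenever the origin is in the closure of $\mathcal X_i$. Hence there is $L\ge1$ such that

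$$
|\kappa(x)|\le L|x|,\qquad |G(x,u)|\le L(|x|+|u|),\qquad \|B_i\|\le L,\qquad\|K_i\|\le L. \tag{1}
$$

Let $\mathcal H$ be the finite set of nonconstant affine functions that define the polyhedra. The signs of $h(x)$, $h\in\mathcal H$, determine the mode of $x$.

### A. Quantizers

Following [1], [3], a quantizer is a map $q$ with finitely many values such that

$$
|\xi|\le M\quad\Rightarrow\quad|q(\xi)-\xi|\le\Delta .
$$

In [1] the range is measured in the Euclidean norm, which changes $M$ only by a dimensional factor. For $\theta>0$, the zoomed quantizer $q_\theta(\xi):=\theta q(\xi/\theta)$ has range $\theta M$ and error bound $\theta\Delta$.

### B. Assumptions on the nominal loop

Set $F(x):=G(x,\kappa(x))$ and $\bar A_i:=A_i+B_iK_i$. Let $F_i(x):=\bar A_ix+f_i+B_ig_i$ be the $i$-th branch of $F$, extended to all of $\mathbb R^n$.

**Assumption 2.1.** *There are $C\ge1$ and $\rho\in(0,1)$ such that $|F^k(x)|\le C\rho^k|x|$ for all $x\in\mathbb R^n$ and $k\ge0$.*

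**Assumption 2.2.** *Every $\bar A_i$ is nonsingular.*

If $[A_i\ B_i]$ has full row rank, then $\det(A_i+B_iK_i)$ is a nonzero polynomial in $K_i$. In that case Assumption 2.2 excludes only a null set of gains.

### C. Dither

Fix an integer $p\ge1$ and $\varepsilon\in(0,1)$, and put $T:=p^2$. Divide $[0,T)$ into the *blocks* $I_b:=[bp,(b+1)p)$, $0\le b<p$. For $k=bp+t\in I_b$ and $1\le l\le m$, define

$$
d_k^{(l)}:=\varepsilon^{a(k,l)},\qquad a(k,l):=m\big((p-1-b)p+t\big)+l,
$$

and extend $d_k$ with period $T$. The exponents are the integers $1,\dots,mT$. Within a block they increase with $(k,l)$ in lexicographic order. All exponents of a block exceed all exponents of the later blocks.

Put $\delta:=\varepsilon^{mT}/2$. A sequence $w_0,\dots,w_{T-1}\in\mathbb R^m$ is *admissible at scale* $\mu>0$ if $|w_k-\mu d_k|\le\delta\mu$ for every $k$. This implies

$$
\tfrac12\mu\varepsilon^{a(k,l)}\le w_k^{(l)}\le2\mu\varepsilon^{a(k,l)}. \tag{2}
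$$

Later, $w_k$ will be the sum of the dither and the input error caused by quantization.

## III. Mode Sequences under Dither

We begin with a lemma that involves no dynamics. Consider a tuple $\psi=(\phi,\beta_0,\dots,\beta_{T-1})$, where $\phi:\mathbb R^n\to\mathbb R$ is affine and $\beta_j\in\mathbb R^{1\times m}$. Given $x$ and $w_0,\dots,w_{T-1}$, write

$$
\psi[\sigma]:=\phi(x)+\sum_{j<\sigma}\beta_jw_j\qquad(0\le\sigma\le T).
$$

**Lemma 3.1.** *Fix $p$ and a finite family $\Psi$ of such tuples. There are $\varepsilon_0,c>0$ such that the following holds for every $\varepsilon\le\varepsilon_0$, every $x\in\mathbb R^n$, every $\mu>0$, and every $w$ admissible at scale $\mu$. All but at most $n+1$ blocks $I_b$ have this property:*

*(R) If $\psi\in\Psi$ and $j$ is the first time in $I_b$ with $\beta_j\ne0$, then the numbers $\psi[\sigma]$, $j<\sigma\le(b+1)p$, have a common sign and absolute value at least $c\delta\mu$.*

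We call a block with property (R) *regular*.

*Proof.* Let $\Phi$ be the set of affine functions occurring in $\Psi$. Put $\Gamma:=1+2T\max\|\beta_j\|$, where the maximum is over the whole family. Let $\gamma\in(0,1]$ be a lower bound on the absolute values of the nonzero entries of all the $\beta_j$.

Since $\Phi$ is finite, there is $\Lambda\ge1$ such that $\sum_r|\lambda_r|\le\Lambda$ whenever a member of $\Phi$ equals $\sum_r\lambda_r\phi_r$ with linearly independent $\phi_r\in\Phi$. Set

$$
\varepsilon_0:=\frac{\gamma}{4(2\Lambda+1)\Gamma},\qquad c:=\frac\gamma2 .
$$

For $b=-1,0,\dots,p-1$, define

$$
\alpha_b:=\varepsilon^{mp(p-1-b)+1},\qquad E_b:=\operatorname{span}\{\phi\in\Phi:\ |\phi(x)|\le2\Gamma\mu\alpha_b\}.
$$

For $b\ge0$, $\alpha_b$ is the largest dither entry up to the end of $I_b$. The spaces $E_b$ increase with $b$, and the affine functions on $\mathbb R^n$ form a space of dimension $n+1$. Therefore $E_b=E_{b-1}$ for all but at most $n+1$ values of $b\ge0$. We show that $I_b$ is then regular. Take $\psi$, $j$, and $\sigma$ as in (R).

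Suppose first that $|\phi(x)|>2\Gamma\mu\alpha_b$. By (2), $|\psi[\sigma]-\phi(x)|\le\Gamma\mu\alpha_b$. Hence $\psi[\sigma]$ has the sign of $\phi(x)$, and $|\psi[\sigma]|\ge\mu\alpha_b\ge c\delta\mu$.

Otherwise $\phi\in E_b=E_{b-1}$. Expanding $\phi$ in a basis chosen from the generators of $E_{b-1}$ gives

$$
|\phi(x)|\le2\Lambda\Gamma\mu\alpha_{b-1}.
$$

Let $\beta_j^{(l)}$ be the first nonzero entry of $\beta_j$, and put $a:=a(j,l)$. Since $a\le mp(p-b)$, we have $\alpha_{b-1}\le\varepsilon^{a+1}$. Every other nonzero term $\beta_k^{(l')}w_k^{(l')}$ of $\psi[\sigma]$ comes from an earlier block or from a later position in $I_b$. In both cases $a(k,l')\ge a+1$. Consequently,

$$
\big|\psi[\sigma]-\beta_j^{(l)}w_j^{(l)}\big|\le(2\Lambda+1)\Gamma\mu\varepsilon^{a+1}\le\tfrac14\gamma\mu\varepsilon^a .
$$

On the other hand, $|\beta_j^{(l)}w_j^{(l)}|\ge\frac12\gamma\mu\varepsilon^a$. Thus $\psi[\sigma]$ has the sign of $\beta_j^{(l)}$, and $|\psi[\sigma]|\ge\frac14\gamma\mu\varepsilon^{mT}=c\delta\mu$. ∎

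Now consider one period of the perturbed loop

$$
x_{k+1}=F(x_k)+B_{i_k}w_k\qquad(0\le k<T). \tag{3}
$$

An interval $[\sigma,\tau)$ is *nominal* for a solution if $F^{k-\sigma}(x_\sigma)\in\mathcal X_{i_k}$ for $\sigma\le k<\tau$. On such an interval the solution visits the same modes as the unperturbed trajectory issued from $x_\sigma$.

**Theorem 3.2.** *Let Assumption 2.2 hold, and fix $p$. For all sufficiently small $\varepsilon$ the following is true. For every $x_0$, every $\mu>0$, and every $w$ admissible at scale $\mu$, the interval $[0,T)$ can be partitioned into at most $(2n+2)p$ intervals that are nominal for the solution of (3).*

*Proof.* There are finitely many mode sequences of length $T$. It therefore suffices to treat the solutions with one fixed sequence $i_0,\dots,i_{T-1}$.

For $h\in\mathcal H$ with linear part $h'$, and for $0\le k<T$, define the tuple $\psi_{h,k}$ by

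$$
\phi=h\circ F_{i_{k-1}}\circ\dots\circ F_{i_0},\qquad
\beta_j=\begin{cases}h'\bar A_{i_{k-1}}\cdots\bar A_{i_{j+1}}B_{i_j}&(j<k),\\0&(j\ge k).\end{cases}
$$

With $x=x_0$, we have

$$
\psi_{h,k}[\sigma]=h\big(F_{i_{k-1}}\circ\dots\circ F_{i_\sigma}(x_\sigma)\big)\quad(\sigma\le k),\qquad \psi_{h,k}[k]=h(x_k). \tag{4}
$$

Apply Lemma 3.1 to this family. Call $j$ a *cut* if $\psi[j]$ and $\psi[j+1]$ have different signs for some $\psi$ in the family.

We claim that a regular block $I_b$ contains at most $n$ cuts. Define subspaces by

$$
\mathcal V_{bp}:=\{0\},\qquad \mathcal V_{j+1}:=\bar A_{i_j}\mathcal V_j+\operatorname{im}B_{i_j}\qquad(j\in I_b).
$$

By Assumption 2.2, $\dim\bar A_{i_j}\mathcal V_j=\dim\mathcal V_j$, so the dimensions do not decrease.

Let $j\in I_b$ be a cut caused by $\psi_{h,k}$. Then $\beta_j\neq0$, so $j<k$. By (R), $j$ is the first time in $I_b$ with $\beta_j\ne0$. The row $h'\bar A_{i_{k-1}}\cdots\bar A_{i_{j+1}}$ therefore annihilates $\bar A_{i_j}\mathcal V_j$ but not $\operatorname{im}B_{i_j}$. It follows that $\dim\mathcal V_{j+1}>\dim\mathcal V_j$, which proves the claim.

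The blocks that are not regular contain at most $(n+1)p$ times in total. Hence there are at most $(2n+1)p$ cuts. Splitting $[0,T)$ immediately after each cut produces at most $(2n+2)p$ intervals.

Let $[\sigma,\tau)$ be one of them, and let $k\in[\sigma,\tau)$. None of $\sigma,\dots,k-1$ is a cut, so $\psi_{h,k}[\sigma]$ and $\psi_{h,k}[k]$ have the same sign for every $h$. By (4),

$$
F_{i_{k-1}}\circ\dots\circ F_{i_\sigma}(x_\sigma)\in\mathcal X_{i_k}.
$$

Induction on $k$ shows that this point is $F^{k-\sigma}(x_\sigma)$. Thus the interval is nominal. ∎

The order $p=\sqrt T$ cannot be improved by another choice of dither; see the Appendix. We next turn the count into a contraction estimate.

**Corollary 3.3.** *Let Assumptions 2.1 and 2.2 hold. Fix $\lambda\in(\rho,1)$ and an integer*

$$
p\ge\frac{(2n+2)\log(2C)}{\log(\lambda/\rho)},
$$

*and put $D:=C^{(2n+2)p}$. For all sufficiently small $\varepsilon$, every solution of (3) with $w$ admissible at scale $\mu$ and $|x_0|\le\mu$ satisfies*

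$$
|x_k|\le2D\lambda^k\mu\quad(0\le k\le T),\qquad |x_T|\le\lambda^T\mu . \tag{5}
$$

*Proof.* Let $[\sigma,\tau)$ be nominal and $\sigma\le k\le\tau$. Then

$$
x_k-F^{k-\sigma}(x_\sigma)=\sum_{j=\sigma}^{k-1}\bar A_{i_{k-1}}\cdots\bar A_{i_{j+1}}B_{i_j}w_j .
$$

Since $|w_j|\le2\varepsilon\mu$, this gives $|x_k|\le C\rho^{k-\sigma}|x_\sigma|+c_1\varepsilon\mu$. Chaining this inequality over the intervals of Theorem 3.2, we obtain

$$
|x_k|\le D\rho^k|x_0|+c_2\varepsilon\mu\qquad(0\le k\le T). \tag{6}
$$

The constants $c_1,c_2$ depend only on the system and on $p$. The choice of $p$ gives $(\lambda/\rho)^T\ge(2C)^{(2n+2)p}\ge2D$. Hence (5) holds as soon as $c_2\varepsilon\le\lambda^T/2$. ∎

**Remark 3.4.** **(a)** The bound on $x_k$ in (5) requires admissibility only of $w_0,\dots,w_{k-1}$, because the sequence can be continued by $w_j=\mu d_j$.

**(b)** In [1] the polyhedra may cover only a subset $\mathbf X$ of $\mathbb R^n$. If $F(\mathbf X)\subset\mathbf X$, the proofs above apply unchanged to the solutions that stay in $\mathbf X$.

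## IV. Input Quantization Case

In this section and in Section V-A, we fix $\lambda$, $p$, $D$, and $\varepsilon$ as in Corollary 3.3. Given a bound $r>0$ on the initial state, we use the time-driven scale

$$
\mu_k:=r\lambda^{T\lfloor k/T\rfloor}. \tag{7}
$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and set $N:=2DL+1$. For every quantizer with $M/\Delta\ge N/\delta$, the control*

$$
u_k=q_{N\mu_k/M}\big(\kappa(x_k)+\mu_kd_k\big)
$$

*achieves $|x_k|\le2Dr\lambda^k$ for all $k\ge0$ whenever $|x_0|\le r$.*

*Proof.* Consider a period that starts with $|x_0|\le\mu$, where $\mu$ is the value of (7) on that period and time is counted from its start. The loop has the form (3) with $w_k=u_k-\kappa(x_k)$.

Suppose that $w_0,\dots,w_{k-1}$ satisfy the admissibility inequality. By (5) and Remark 3.4(a), $|x_k|\le2D\mu$. By (1), the argument of the quantizer has norm at most $N\mu$, so it is within range. Therefore

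$$
|w_k-\mu d_k|\le N\mu\Delta/M\le\delta\mu .
$$

By induction the whole sequence is admissible. Now (5) gives the claimed bound on this period and the initial condition for the next one. ∎

If the dither is scaled by the state itself, no initial bound is needed and input errors of any size are allowed.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. There is $c_*>0$ such that the solutions under*

$$
u_k=\kappa(x_k)+\big|x_{T\lfloor k/T\rfloor}\big|\,d_k+e_k
$$

*satisfy $|x_k|\le2D\lambda^k|x_0|+c_*\sup_j|e_j|$ for every $x_0$ and every bounded disturbance $e$.*

*Proof.* Put $\bar e:=\sup_j|e_j|$. Consider the period starting at $jT$, and put $\mu:=|x_{jT}|$. If $\bar e<\delta\mu$, the perturbation is admissible at scale $\mu$, and (5) applies.

Otherwise $\mu\le\bar e/\delta$. Iterating (1) then gives $|x_{jT+k}|\le c'\bar e$ for $0\le k\le T$, where $c'$ does not depend on the solution.

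In both cases $|x_{(j+1)T}|\le\max\{\lambda^T|x_{jT}|,c'\bar e\}$, and hence $|x_{jT}|\le\max\{\lambda^{jT}|x_0|,c'\bar e\}$. The bounds within a period give the result with $c_*=2Dc'$. ∎

## V. State Quantization Case

### A. Controller with mode information

As in [1], suppose first that the controller receives the active mode together with the quantized state.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold. For every quantizer with $M/\Delta\ge2DL/\delta$, the control*

$$
u_k=K_{i_k}\hat x_k+g_{i_k}+\mu_kd_k,\qquad\hat x_k:=q_{2D\mu_k/M}(x_k),
$$

*achieves $|x_k|\le2Dr\lambda^k$ for all $k\ge0$ whenever $|x_0|\le r$.*

*Proof.* The loop has the form (3) with $w_k=\mu_kd_k+K_{i_k}(\hat x_k-x_k)$. If $|x_k|\le2D\mu_k$, then $|w_k-\mu_kd_k|\le2DL\mu_k\Delta/M\le\delta\mu_k$. The induction in the proof of Theorem 4.1 therefore applies. ∎

### B. Controller without mode information

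When the input can move the state in every direction, the dither keeps the state away from the switching boundaries at most times. At those times the quantized state reveals the mode.

**Assumption 5.2.** *There is $\nu\ge1$ such that, for all modes $j_1,\dots,j_\nu$,*

$$
\operatorname{rank}\big[\,B_{j_\nu}\quad A_{j_\nu}B_{j_{\nu-1}}\quad\cdots\quad A_{j_\nu}\cdots A_{j_2}B_{j_1}\big]=n .
$$

The next theorem also allows a small disturbance $v_k$ that does not enter through the input. The mismatched matrices $A_i+B_iK_j$, $i\ne j$, may be singular.

**Theorem 5.3.** *Let Assumptions 2.1, 2.2, and 5.2 hold, and fix $\lambda\in(\rho,1)$. There are $p$ and $D'$, and for each sufficiently small $\varepsilon$ there is $\eta>0$, such that the following is true with $\mu_k$ as in (7). If $M/\Delta\ge2D'/\eta$, $|x_0|\le r$, and $|v_k|\le\eta\mu_k$, then the solution of*

$$
x_{k+1}=G\big(x_k,\kappa(\hat x_k)+\mu_kd_k\big)+v_k,\qquad\hat x_k:=q_{2D'\mu_k/M}(x_k),
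$$

*satisfies $|x_k|\le2D'r\lambda^k$ for all $k\ge0$.*

*Proof.* Put $D':=C^p(2L^2/\rho)^{(n+1+\nu)p}$. Since $T=p^2$, we can choose $p>\nu$ with $D'\rho^T\le\lambda^T/2$.

We first study one period with arbitrary errors $|\hat x_k-x_k|\le\eta\mu$ and $|v_k|\le\eta\mu$, where $\eta\le\delta/L$. Let $\hat\imath_k$ be the mode of $\hat x_k$. Then

$$
x_{k+1}=(A_{i_k}+B_{i_k}K_{\hat\imath_k})x_k+f_{i_k}+B_{i_k}g_{\hat\imath_k}+B_{i_k}w_k+v_k, \tag{8}
$$

where $w_k:=\mu d_k+K_{\hat\imath_k}(\hat x_k-x_k)$ is admissible.

Fix one of the finitely many sequences of pairs $(i_k,\hat\imath_k)$, and regard (8) as a time-varying affine system. Let $\psi_{h,k}$ be the tuple that expresses $h(x_k)$ in terms of $x_0$ and $w$ for this system with $v=0$. For the actual solution, both $h(x_k)$ and $h(\hat x_k)$ differ from $\psi_{h,k}[k]$ by at most $c_3\eta\mu$, where $c_3$ depends only on the system and $p$. Apply Lemma 3.1 to these tuples, and require $c_3\eta<c\delta$.

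Let $I_b$ be regular. Put $\sigma:=bp+\nu$, and let $k\in[\sigma,(b+1)p)$. State feedback does not change the reachable subspaces of a time-varying linear system. By Assumption 5.2, the dependence of $x_k$ on $(w_{k-\nu},\dots,w_{k-1})$ in (8) is therefore surjective. Since $h$ is nonconstant, $\psi_{h,k}$ has $\beta_j\ne0$ for some $j\in[bp,k)$. By (R), $|\psi_{h,k}[k]|\ge c\delta\mu$. Hence $h(x_k)$, $h(\hat x_k)$, and $\psi_{h,k}[k]$ have the same sign for every $h$, and

$$
\hat\imath_k=i_k\qquad(\sigma\le k<(b+1)p).
$$

On this interval the matrices in (8) are thus the nonsingular matrices $\bar A_{i_k}$. The dependence of $x_\sigma$ on $(w_{bp},\dots,w_{\sigma-1})$ is surjective, so the dependence of $x_k$ on these variables is surjective too. The first nonzero $\beta_j$ of $\psi_{h,k}$ in $I_b$ therefore has $j<\sigma$. By (R), $\psi_{h,k}[\sigma]$ has the sign of $\psi_{h,k}[k]$ and absolute value at least $c\delta\mu$.

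The number $h(F_{i_{k-1}}\circ\dots\circ F_{i_\sigma}(x_\sigma))$ differs from $\psi_{h,k}[\sigma]$ only through $v_0,\dots,v_{\sigma-1}$. We may assume that $c_3\eta\mu$ bounds this difference as well. This number then has the sign of $h(x_k)$, and $[\sigma,(b+1)p)$ is nominal, as in the proof of Theorem 3.2.

We have found at most $p$ nominal intervals on which the correct gains are used. At most $(n+1+\nu)p$ times remain, and at each of them (1) and $\eta\le\varepsilon$ give

$$
|x_{k+1}|\le2L^2|x_k|+3L^2\varepsilon\mu .
$$

Chaining these estimates yields (6) with $D'$ in place of $D$ and with a new constant $c_2$ that is independent of $\varepsilon$ and $\eta$. For small $\varepsilon$ and $|x_0|\le\mu$, we obtain (5) with $D'$.

Finally, $|x_k|\le2D'\mu$ implies that the quantizer produces $|\hat x_k-x_k|\le\eta\mu$. The bound on $x_k$ involves only earlier errors, so induction on $k$ and on the periods completes the proof. ∎

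## VI. Controller Synthesis for Conewise Linear Systems

By a *cone* we mean a polyhedron defined by homogeneous inequalities, strict or not. A map is *conewise linear* if it is linear on each cell of a finite partition into cones. In this section the plant is conewise linear: all $\mathcal X_i$ are cones and all $f_i$ vanish.

A conewise linear feedback is called *nonsingular* if it has a representation, on a conic refinement of the plant partition, that satisfies Assumption 2.2.

### A. Static feedback

We remove the clock and the memory from Theorem 4.2 by dynamic programming. Arguments of this type are familiar for switched systems; see [16] for related results on dispensing with memory.

**Lemma 6.1.** *Let $\kappa_1,\dots,\kappa_R$ be conewise linear feedbacks, and let $\gamma\ge0$, $\lambda\in(0,1)$, $c_0>0$, and $T\ge1$. Consider the steps*

$$
x^+=G(x,\kappa_j(x)+e),\qquad|e|\le\gamma|x|. \tag{9}
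$$

*Suppose that all of them satisfy $|x^+|\ge c_0|x|$. Suppose also that, from every $x_0$, some causal choice of the indices $j$ ensures $|x_T|\le\lambda^T|x_0|$ for all such disturbances.*

*Then there are a function $W$ and a selection $j(x)$, constant on the cells of a finite conic partition, such that*

$$
c'|x|\le W(x)\le|x|,\qquad W(x^+)\le\lambda W(x)
$$

*for some $c'>0$ and all steps (9) with $j=j(x)$.*

*Proof.* Define

$$
(\mathcal TJ)(x):=\min_j\ \sup_{|e|\le\gamma|x|}J\big(G(x,\kappa_j(x)+e)\big),\qquad J_0(x):=|x|,\qquad J_{t+1}:=\mathcal TJ_t .
$$

The function $J_t$ is the smallest worst-case value of $|x_t|$ over causal choices of the indices. It is finite, and the hypotheses give $J_t\ge c_0^tJ_0$ and $J_T\le\lambda^TJ_0$.

Put $W:=\min_{0\le t<T}\lambda^{-t}J_t$. The two bounds on $W$ follow at once. Since $\mathcal T$ is monotone and commutes with multiplication by positive constants,

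$$
\mathcal TW\le\min_{0\le t<T}\lambda^{-t}J_{t+1}=\lambda\min_{1\le t\le T}\lambda^{-t}J_t\le\lambda W .
$$

Hence $\mathbb R^n$ is covered by the sets

$$
Z_j:=\{x:\ W(G(x,\kappa_j(x)+e))\le\lambda W(x)\text{ whenever }|e|\le\gamma|x|\}.
$$

The graphs of $J_t$ and $W$, and then the sets $Z_j$, are defined from homogeneous linear inequalities by finitely many Boolean operations and quantifiers. By Fourier–Motzkin elimination, each $Z_j$ is a finite union of cones. Take $j(x):=\min\{j:x\in Z_j\}$. ∎

**Theorem 6.2.** *Let the plant and $\kappa$ be conewise linear, and let Assumptions 2.1 and 2.2 hold. For every $\eta>0$ and $\lambda\in(\rho,1)$, there are a static conewise linear feedback $\tilde\kappa$ and $c_*>0$ such that $|\tilde\kappa(x)-\kappa(x)|\le\eta|x|$ and the solutions of $x_{k+1}=G(x_k,\tilde\kappa(x_k)+e_k)$ satisfy*

$$
|x_k|\le c_*\lambda^k|x_0|+c_*\sup_j|e_j| . \tag{10}
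$$

*Proof.* By Assumption 2.2, $|F(x)|\ge2c_0|x|$ for some $c_0>0$. Decrease $\eta$ so that $2L\eta\le c_0$. Any input within $2\eta|x|$ of $\kappa(x)$ then gives

$$
c_0|x|\le|x^+|\le(C+c_0)|x| .
$$

Take $p$ as in Corollary 3.3. There is $N\ge1$, independent of $\varepsilon$, such that these inputs keep $N^{-1}|x_0|\le|x_k|\le N|x_0|$ for $k\le T$. Choose $\varepsilon$ as in that corollary and with $N\varepsilon\le\eta$, and put $\gamma:=\delta/(2N)\le\eta$.

Let $y_1,\dots,y_R$ be a $\gamma$-net in the cube $\{y\in\mathbb R^m:|y|\le\eta\}$, and define

$$
\kappa_j(x):=\kappa(x)+|x|\,y_j .
$$

These feedbacks are conewise linear because $|\cdot|$ is the $\infty$-norm.

Let $\mu:=|x_0|>0$. At time $k$, the vector $\mu d_k/|x_k|$ has norm at most $N\varepsilon\le\eta$, so we can choose $y_j$ within $\gamma$ of it. For $|e_k|\le\gamma|x_k|$, the perturbation $w_k=|x_k|y_j+e_k$ satisfies

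$$
|w_k-\mu d_k|\le2\gamma|x_k|\le\delta\mu .
$$

By (5), $|x_T|\le\lambda^T|x_0|$. The case $x_0=0$ is trivial, so Lemma 6.1 applies.

Set $\tilde\kappa(x):=\kappa_{j(x)}(x)$. If $|e|\le\gamma|x|$, then $W(x^+)\le\lambda W(x)$. Otherwise (1) gives $W(x^+)\le|x^+|\le c''|e|$ for a constant $c''$. Thus $W(x^+)\le\max\{\lambda W(x),c''|e|\}$, which implies (10). ∎

### B. Necessity of nonsingular feedback

Suppose that a coder observes the state and sends, at each time, one symbol from a fixed finite alphabet. The symbol may include the mode. The controller computes $u_k$ from the symbols received so far. We say that the plant is *stabilizable at a finite data rate* if some such deterministic pair achieves $\sup_{|x_0|\le1}|x_k|\to0$.

**Theorem 6.3.** *For a conewise linear plant with all $A_i$ nonsingular, the following are equivalent:*

1. *Some nonsingular conewise linear feedback is exponentially stabilizing.*
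2. *Some conewise linear feedback achieves the ISS estimate (10) with some $\lambda<1$.*
3. *The plant is stabilizable at a finite data rate.*

*Proof.* The implication 1 ⇒ 2 is Theorem 6.2.

For 2 ⇒ 3, choose $T$ with $c_*\lambda^T\le1/4$. During $[jT,(j+1)T)$, round $\tilde\kappa(x_k)$ to a grid of mesh $2^{-j}/(4c_*)$. By (10) and induction, $|x_{jT}|\le2^{-j}$, and $|x_k|\le(c_*+1)2^{-j}$ on this interval. The integer coordinates of the grid points used are therefore bounded uniformly in $j$. They form the required finite alphabet.

For 3 ⇒ 1, choose $T$ such that the coder and the controller achieve $|x_T|\le1/2$ from the unit ball. They generate only a finite set $\mathcal U$ of input sequences $(u_0,\dots,u_{T-1})$.

Let $\omega\in(1,3/2)$. By positive homogeneity of the plant, for every $x_0\ne0$ there is a sequence in $\mathcal U$ such that the inputs $\omega|x_0|u_k$ give $|x_T|\le\frac34|x_0|$. Write $|x_0|=\ell x_0$, where $\ell$ is one of the $2n$ signed coordinate rows. Along this trajectory $x_k=P_kx_0$, where

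$$
P_0:=I,\qquad P_{k+1}:=A_{i_k}P_k+\omega B_{i_k}u_k\ell . \tag{11}
$$

Now regard (11) as a definition for every sequence in $\mathcal U$, every $\ell$, and every formal mode sequence of length $T$. Each $\det P_k$ is a polynomial in $\omega$, and it is nonzero at $\omega=0$ because the $A_i$ are nonsingular. There are finitely many such polynomials, so we can fix $\omega\in(1,3/2)$ at which none of them vanishes.

The input at time $k$ then equals $Kx_k$, where

$$
K:=\omega u_k\ell P_k^{-1},\qquad A_{i_k}+B_{i_k}K=P_{k+1}P_k^{-1}.
$$

Let $\mathcal K_i$ be the finite set of all gains obtained in this way with $i_k=i$. Each of them makes $A_i+B_iK$ nonsingular.

Apply Lemma 6.1 with $\gamma=0$ and $\lambda^T=3/4$ to the finitely many feedbacks that use one gain from $\mathcal K_i$ on each $\mathcal X_i$. The selected feedback is conewise linear and nonsingular, and $W$ shows that it is exponentially stabilizing. ∎

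## VII. Examples

**Example 7.1 (fine quantization alone fails).** Let $x=(y,z)$, $\mathcal X_1=\{y\ge0\}$, and $\mathcal X_2=\{y<0\}$. Take $f_i=0$, $g_i=0$, and

$$
A_1=\begin{bmatrix}1&0\\0&\frac12\end{bmatrix},\quad A_2=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad B_1=B_2=\begin{bmatrix}1\\0\end{bmatrix},\quad K_1=\begin{bmatrix}-\frac12&0\end{bmatrix},\quad K_2=\begin{bmatrix}-\frac32&0\end{bmatrix}.
$$

The nominal loop has $y^+=|y|/2$, so it is in mode 1 from time 1 on. Assumptions 2.1 and 2.2 hold with $C=4$ and $\rho=1/2$.

The hypothesis of [1] fails for every $\Delta>0$. The enlarged reachable set permits the transition $2\to2$, so the quadratic form $V_2$ of that mode would have to satisfy $V_2(\bar A_2x)\le V_2(x)$ on $\mathcal X_2$. Letting $x\to(0,1)$ gives $4V_2(0,1)\le V_2(0,1)$, which contradicts the required lower bound $V_2(x)\ge\alpha|x|^2$.

The loop is in fact fragile. Quantize the input or the state by componentwise rounding, with any resolution and any prescribed zoom sequence. Given $k$, a sufficiently small $y_0<0$ produces zero input up to time $k$, and then $z_k=2^kz_0$. With the dither, Theorems 4.1 and 5.1 give uniform exponential convergence.

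**Example 7.2 (nonsingularity cannot be dropped).** Let $x=(y,v,z)$ and

$$
y^+=y+u,\qquad v^+=\tfrac12v,\qquad z^+=\begin{cases}z/2&(|y|\le|v|),\\2z&(|y|>|v|).\end{cases}
$$

This plant is conewise linear on four cones with nonempty interior, and its matrices are nonsingular. The feedback $u=-y$ gives $y_k=0$ for $k\ge1$, so Assumption 2.1 holds with $C=4$ and $\rho=1/2$. Its closed-loop matrices are singular.

A controller with a finite alphabet can produce only countably many partial sums $u_0+\dots+u_{k-1}$, including the empty sum. Choose $y_0\in[-1,1]$ different from the negatives of all of them, and let $v_0=0$ and $z_0=1$. Then $|y_k|>0=|v_k|$ for every $k$, and $z_k=2^k$. Hence no finite data rate stabilizes this plant.

## VIII. Conclusion

For exponentially stable PWA loops with nonsingular matrices, a robustness margin need not be assumed, because an arbitrarily small deterministic dither creates one. For conewise linear plants with nonsingular matrices, the existence of such a loop is also necessary for stabilization at a finite data rate.

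Lyapunov conditions such as those of [1] remain useful for singular loops and for coarse quantizers. The resolution required by our construction is very fine, and we have not determined the smallest possible one.

## Appendix

The following proposition shows that the order $\sqrt T$ in Theorem 3.2 is optimal. The perturbations may be taken nonzero without loss of generality, since every dither is arbitrarily close to such a sequence.

**Proposition A.** *There is a planar single-input system (3) satisfying Assumption 2.2 with the following property. For every $T=p^2$ and all nonzero $w_0,\dots,w_{T-1}$, there is a solution for which every partition of $[0,T)$ into nominal intervals has at least $p$ members.*

*Proof.* Let $j(z)=0,1,2$ on $(-\infty,\frac13)$, $[\frac13,\frac23)$, and $[\frac23,\infty)$, respectively. Consider

$$
y^+=y+(j(z)-1)w,\qquad z^+=3z-j(z),
$$

with six modes determined by $j(z)$ and by whether $y\ge0$. Through the ternary digits of $z_0$ we can prescribe the coefficients $j(z_k)-1\in\{-1,0,1\}$ arbitrarily for $k<T$. Without perturbation $y$ is constant, so a nominal interval cannot contain both a positive and a negative value of $y$.

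By the Erdős–Szekeres theorem [14], every real sequence of length at least $(p-1)^2+1$ has a monotone subsequence of length $p$. Let $t_1,\dots,t_p$ be such a subsequence of $|w_0|,\dots,|w_{T-1}|$, and set the coefficient to zero at all other times.

If the subsequence is nondecreasing, start from $y_0=t_1/2$ and direct each selected step toward zero. By induction, $0<|y|<t_l$ before the $l$-th selected step, so each of these steps reverses the sign of $y$. If the subsequence is nonincreasing, carry out the same construction backward in time.

In both cases $y_0,\dots,y_T$ has $p$ sign changes. At least $p-1$ of them occur within $[0,T)$, so at least $p$ nominal intervals are needed. ∎
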